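# Deciding Algebraic Equivalence of Path Diagrams with Bows and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Two mixed graphs are algebraically equivalent if their linear structural equation models impose the same polynomial equations on the covariance matrix. Van Ommen (2024) decides this in randomized polynomial time for bow-free acyclic graphs. We do so when one graph is arbitrary and the other is half-trek identifiable, so that both may contain bows and directed cycles. The method also covers classes of non-identifiable graphs, and is fixed-parameter tractable for arbitrary pairs. In contrast, model inclusion becomes NP-hard once bows are allowed. We also refute a conjecture relating algebraic inclusion to inclusion of nested Markov models.

## 1 Introduction

A causal discovery method should not try to choose between graphs that the data cannot separate. For linear models with latent confounders, a natural way to compare graphs is through the polynomial equations that they impose on the covariance matrix. These include vanishing partial correlations, but also many other constraints.

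Van Ommen (2024) gave the first efficient algorithms for this comparison. His main theorem decides whether the algebraic model of an acyclic graph is contained in that of a bow-free acyclic path diagram (BAP), using $O(n^{\omega+1})$ field operations. Here $n$ is the number of nodes and $\omega$ is the matrix multiplication exponent. An equivalence test for two BAPs follows.

The restriction to BAPs excludes instrumental variable models and all models with feedback. Van Ommen shows that his test can give wrong answers without it, and leaves more general graphs open. We prove the following.

- **Equivalence** of an arbitrary mixed graph $G$ and a half-trek identifiable graph $G'$ is decidable in randomized polynomial time. If both are half-trek identifiable, the operation count remains $O(n^{\omega+1})$ once the half-trek sets are known (Theorem 7).
- **Identifiability is not required.** The same theorem covers, for example, every acyclic $G'$ with at most one parent per node and any bidirected edges. For general $G'$, the running time is polynomial apart from a factor that depends only on a width parameter.
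- **Inclusion** in the model of an acyclic half-trek identifiable graph is NP-hard (Theorem 5). So van Ommen's inclusion test has no comparable extension unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

We also sort a list of BAPs into equivalence classes without pairwise tests (Theorem 8), and give a four-node counterexample to van Ommen's conjecture on nested Markov models (Theorem 10).

Section 2 develops the algebra, and Section 3 contains the algorithms and the hardness result. Section 4 turns to other equivalence relations. Some technical proofs are deferred to Appendix A.

### 1.1 Related Work

Algebraic equivalence was introduced by van Ommen and Mooij (2017). They derived rational constraints from the half-trek criterion of Foygel et al. (2012), and gave a sufficient condition for equivalence that allows bows and cycles. Van Ommen and Drton (2022) studied the polynomial forms of these constraints, which van Ommen (2024) evaluates at a random point over a finite field. Our Algorithm 1 adapts his procedure. Beyond BAPs, the complete methods that we know of rely on general-purpose elimination.

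Jacobian matroids can certify that two models differ, but equal matroids do not imply equal models (Hollering and Sullivant, 2021; Drton et al., 2023). The step from inclusion and equal dimension to equality is standard. It is used by van Ommen (2024), and by Asiaee et al. (2026) to study sparsest representations that may contain bows.

Our treatment of nodes with one unknown coefficient borrows from identification in tree-shaped models (van der Zander et al., 2022; Gupta and Bläser, 2024). It also resembles Bravyi's (2006) algorithm for quantum 2-SAT. Dörfler et al. (2024) prove hardness of an identification problem whose input includes a numerical matrix. In our hardness result, the input is just two graphs.

## 2 Preliminaries

A *directed mixed graph* (DMG) has a set $V$ of $n$ nodes, directed edges $v\to w$ and bidirected edges $v\leftrightarrow w$, without self-loops. Directed cycles are allowed. A *bow* is a pair of nodes joined by edges of both kinds, and a *BAP* is a DMG with no bows and no directed cycles. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{sib}(v)$ for its siblings, the nodes joined to it by a bidirected edge.

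The model $\mathcal M(G)$ consists of the matrices
$$\phi_G(\Lambda,\Omega)=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.$$
Here $\Lambda$ is real and supported on the directed edges, $I-\Lambda$ is invertible, and $\Omega$ is positive definite and supported on the diagonal and the bidirected edges.

The *algebraic model* $\overline{\mathcal M}(G)$ is the Zariski closure of $\mathcal M(G)$ in the complex symmetric matrices. It is irreducible, and is cut out by polynomials with rational coefficients. The rational polynomials that vanish on it are the *constraints* of $G$. Two graphs are *algebraically equivalent* if their algebraic models coincide. See Cox et al. (2015) for the algebraic geometry used here.

Regard the free entries $\theta$ of $(\Lambda,\Omega)$ as indeterminates. The matrix $\Sigma_G=\phi_G(\theta)$ over $\mathbb Q(\theta)$ is the *generic point* of $G$. The real parameter set is open, so a rational polynomial $f$ is a constraint of $G$ iff $f(\Sigma_G)=0$.

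Let $\Sigma$ be a symmetric matrix over a field $K$ of characteristic zero. A graph $G'$ *realizes* $\Sigma$ if, over some extension of $K$, there is a matrix $R$ with columns $r_v\in e_v+\operatorname{span}\{e_u:u\in\mathrm{pa}(v)\}$ such that
$$\det R\neq0,\qquad r_v^T\Sigma r_w=0\quad\text{for all distinct non-siblings }v,w. \tag{1}$$
Graph notation always refers to $G'$ in this context. Condition (1) says that $\Sigma=\phi_{G'}(I-R,\,R^T\Sigma R)$, with both arguments having the support that $G'$ requires. By the Nullstellensatz, realizability is unaffected by enlarging $K$, or by shrinking it to the field generated by the entries of $\Sigma$.

### 2.1 The Half-Trek Equations

A *half-trek* from $v$ is a directed path, possibly of length zero, that either starts at $v$ or is preceded by a bidirected edge at $v$. The nodes of the directed path form its *right side*. Let $\mathrm{htr}(v)$ be the set of endpoints of half-treks from $v$.

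**Lemma 1.** *If $R$ satisfies (1) and $y\notin\mathrm{htr}(v)$, then $e_y^T\Sigma r_v=0$.*

*Proof.* With $\Omega'=R^T\Sigma R$, we have $e_y^T\Sigma r_v=\sum_u(R^{-1})_{uy}\Omega'_{uv}$. The factor $\Omega'_{uv}$ vanishes unless $u\in\{v\}\cup\mathrm{sib}(v)$. By the Cayley–Hamilton theorem, $R^{-1}$ is a polynomial in $I-R$. So $(R^{-1})_{uy}$ vanishes unless there is a directed path from $u$ to $y$. ∎

The graph $G'$ is *half-trek identifiable*, or *HTC-identifiable*, if there are an order $\prec$ and sets $Y_v\subseteq V\setminus(\{v\}\cup\mathrm{sib}(v))$ such that for every $v$:

- $|Y_v|=|\mathrm{pa}(v)|$, and half-treks with disjoint right sides match $Y_v$ to $\mathrm{pa}(v)$;
- $y\prec v$ for all $y\in Y_v\cap\mathrm{htr}(v)$.

Such sets can be found in polynomial time when they exist (Foygel et al., 2012, Section 6). For a BAP, one can take $Y_v=\mathrm{pa}(v)$ and a topological order.

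The *half-trek recursion* computes $r_v=e_v-\sum_{u\in\mathrm{pa}(v)}\lambda_{uv}e_u$ in the order $\prec$, by solving the square linear system
$$r_y^T\Sigma r_v=0\quad(y\in Y_v\cap\mathrm{htr}(v)),\qquad e_y^T\Sigma r_v=0\quad(y\in Y_v\setminus\mathrm{htr}(v)). \tag{2}$$
We use the following result of Foygel et al. (2012, proof of Theorem 1): *at $\Sigma=\Sigma_{G'}$, every system (2) is nonsingular, and the recursion returns the columns of the matrix $I-\Lambda$ that generated $\Sigma_{G'}$.*

Substituting the solution into (1) and clearing denominators gives polynomial constraints. Their zero set can be larger than the algebraic model.

**Example 1** (van Ommen, 2024, Example 2). Let $G'$ have the edges $a\to b$, $a\to c$, $b\to c$, $c\to d$, $c\to e$, $d\to e$, $c\leftrightarrow d$ and $c\leftrightarrow e$. It is HTC-identifiable, with $Y_d=\{a\}$. Its half-trek constraints all vanish on $\{\sigma_{ac}=\sigma_{ad}=0\}$, which is a different algebraic model of the same dimension. Evaluating these constraints therefore cannot separate the two models. However, the system for $d$ is $\sigma_{ac}\lambda_{cd}=\sigma_{ad}$. It is singular throughout the second model and generically nonsingular on the first, and this does separate them.

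### 2.2 Generic Points Enable Equivalence Testing

In general, if two graphs are equivalent, then a computation cannot degenerate at the generic point of one unless it does so at that of the other.

**Theorem 2.** *Let $G$ and $G'$ be DMGs on $V$.*

*(a) If $G'$ realizes $\Sigma$, then every constraint of $G'$ vanishes at $\Sigma$. In particular, if $G'$ realizes $\Sigma_G$, then $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')$.*

*(b) If the graphs are equivalent, then the fields generated by the entries of $\Sigma_G$ and of $\Sigma_{G'}$ are isomorphic by a map that sends $\Sigma_G$ to $\Sigma_{G'}$.*

*(c) The graphs are equivalent iff their algebraic models have equal dimension and $G'$ realizes $\Sigma_G$.*

*Proof.* (a) For a constraint $f$ of $G'$, the rational function $f\circ\phi_{G'}$ is identically zero. Evaluate it at $(I-R,R^T\Sigma R)$.

(b) Both fields are the fraction field of the polynomial ring $\mathbb Q[\sigma_{vw}]$ modulo the common prime ideal of constraints.

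(c) The graph $G'$ realizes $\Sigma_{G'}$. If the graphs are equivalent, it also realizes $\Sigma_G$ by (b). Conversely, (a) gives an inclusion, and a proper subvariety of an irreducible variety has smaller dimension. ∎

Thus equivalence can be decided by solving equations, without testing membership in a closure.

## 3 Algorithms

We state the algorithms over $\mathbb Q(\theta)$, where they are deterministic and exact. To execute them, choose a uniformly random prime $p\in[P,2P]$ and replace the indeterminates by independent uniform elements of $\mathbb F_p$. We call this the *modular run*. The prime is random because a nonzero integer polynomial may vanish identically modulo a fixed prime.

For a nonzero integer polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients, and put $\mu(F)=\max(\deg F,\log_2\|F\|)$. Set $\mu(0)=0$. The next lemma is a standard form of identity testing (Schwartz, 1980; Ibarra and Moran, 1983), proved in Appendix A.1.

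**Lemma 3.** *(a) A nonzero integer polynomial $F$ evaluates to zero in the modular run with probability $O(\mu(F)/P)$.*

*(b) Suppose an exact computation takes at most $T$ steps, each of which reads $0$, $1$ or an indeterminate, performs a field operation, or tests for zero. With probability $1-O(T2^T/P)$, the modular run never divides by zero and has the same test outcomes.*

So the outcome of any such computation can be found with error probability at most $\varepsilon$, in time polynomial in $T$ and $\log(1/\varepsilon)$. A modular run that divides by zero or exceeds its step bound is stopped and counted as an error.

### 3.1 Testing Model Inclusion

> **Algorithm 1.** *Input:* a DMG $G$, and an HTC-identifiable $G'$ with its sets $Y_v$ and order $\prec$.
>
> 1. Run the recursion (2) at $\Sigma=\Sigma_G$. If a system is singular, return `undecided`.
> 2. If $r_v^T\Sigma r_w\ne0$ for some distinct non-siblings $v,w$, return `false`.
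> 3. Return `true` if $\det R\neq0$, and `undecided` otherwise.

**Theorem 4.** *In the exact run of Algorithm 1:*

- *`true` implies $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')$;*
- *`false` implies $\overline{\mathcal M}(G)\not\subseteq\overline{\mathcal M}(G')$;*
- *`undecided` implies $\overline{\mathcal M}(G)\neq\overline{\mathcal M}(G')$, and cannot occur if $G'$ is a BAP with $Y_v=\mathrm{pa}(v)$.*

*The modular run takes $O(n^{\omega+1})$ field operations and returns the same answer with probability $1-O(n^32^n/P)$.*

*Proof.* Define vectors $\tilde r_v$ of integer polynomials in $\Sigma$, in the order $\prec$. Write (2), with $\tilde r_y$ in place of $r_y$, as $A\lambda=b$, and let $\Delta_v=\det A$. The empty determinant is $1$. The vector $\tilde r_v$ has $\Delta_v$ in position $v$, has $-\operatorname{adj}(A)b$ in the positions $\mathrm{pa}(v)$, and is zero elsewhere.

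By induction, over any field, the recursion (2) runs to completion iff all $\Delta_v\ne0$, and then $\tilde r_v=\Delta_vr_v$. For distinct non-siblings, put $f_{vw}=\tilde r_v^T\Sigma\tilde r_w$. These polynomials vanish at $\Sigma_{G'}$, so they are constraints of $G'$.

If the answer is `true`, then $R$ satisfies (1), and Theorem 2(a) applies. If it is `false`, then some $f_{vw}$ is nonzero at $\Sigma_G$, which excludes inclusion. If the graphs are equivalent, then by Theorem 2(b) the answer is the same as at $\Sigma_{G'}$, where it is `true`. So `undecided` excludes equivalence.

For a BAP with $Y_v=\mathrm{pa}(v)$, induction gives $\Delta_v=1$ and $\tilde r_v=e_v$ at $\Sigma=I$. Since $I\in\mathcal M(G)$, no $\Delta_v$ vanishes at $\Sigma_G$. Also $\det R=1$ by acyclicity, so the answer is not `undecided`.

The algorithm needs $O(n)$ matrix products, linear solves and determinants, each costing $O(n^\omega)$ operations (Bunch and Hopcroft, 1974). The probability bound is proved in Appendix A.2. ∎

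For BAPs, this recovers van Ommen's inclusion test. For other $G'$, it settles inclusion whenever $\dim\overline{\mathcal M}(G)\ge\dim\overline{\mathcal M}(G')$, since inclusion would then force equality. The remaining case is hard.

**Theorem 5.** *Deciding whether $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')$ is NP-hard, even if $G$ has only bidirected edges and $G'$ is acyclic and HTC-identifiable.*

*Proof.* Start from a 3-SAT formula with three distinct variables per clause. Replace the occurrences of each variable by distinct copies, add further copies until there are at least three, and force the copies to be equal by a cycle of implications. This preserves satisfiability. Now clause $i$ has $m_i\in\{2,3\}$ literals, and any two clauses share at most one variable.

*The graphs.* The nodes are $z_1,z_2,z_3$, a node $v_i$ for each clause, and a node $u_{ij}$ for its $j$th literal. Put $F_i=\{v_i,u_{i1},\dots,u_{im_i}\}$.

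- The graph $G'$ has the directed edges $u_{ij}\to v_i$. It has all bidirected edges except those of the forms $z_l\leftrightarrow v_i$ and $v_i\leftrightarrow v_{i'}$.
- The graph $G$ has a bidirected edge from $z_1$ to every node of every $F_i$. It also has $u_{ij}\leftrightarrow u_{i'j'}$ whenever these two literals are complementary.

The graph $G'$ is HTC-identifiable: place the $v_i$ last, take $Y_{v_i}=\{z_1,\dots,z_{m_i}\}$, and use the half-treks $z_j\leftrightarrow u_{ij}$.

*Satisfiability implies inclusion.* Fix a satisfying assignment, and let $w_i\in F_i$ be the node of a true literal of clause $i$. At $\Sigma=\Sigma_G$, set
$$r_{v_i}=e_{v_i}-\frac{\sigma_{z_1v_i}}{\sigma_{z_1w_i}}\,e_{w_i},$$
and set $r_x=e_x$ for all other nodes. The equation in (1) for $\{z_1,v_i\}$ holds by construction. Those for $z_2$ and $z_3$ hold because these nodes are isolated in $G$. The one for $\{v_i,v_{i'}\}$ holds because two true literals are not complementary. As $\det R=1$, Theorem 2(a) gives the inclusion.

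*Inclusion implies satisfiability.* Let $Z$ be the set of complex symmetric $\Sigma$ for which there are nonzero vectors $c_i$, supported on $F_i$, with
$$e_{z_1}^T\Sigma c_i=0,\qquad c_i^T\Sigma c_{i'}=0\quad(i\ne i').$$
These equations are homogeneous in each $c_i$. Projection along a product of projective spaces is a closed map, so $Z$ is Zariski closed. It contains $\mathcal M(G')$, as one sees by taking $c_i=r_{v_i}$. Hence it contains $\overline{\mathcal M}(G')$.

Let $N$ be the adjacency matrix of $G$. For small $\eta>0$, the matrix $I+\eta N$ lies in $\mathcal M(G)$, and so in $Z$. Take corresponding vectors $c_i$. The first equation shows that $c_i$ cannot be supported on $v_i$ alone. Choose a literal node $w_i\in F_i$ at which $c_i$ is nonzero.

If $w_i$ and $w_{i'}$ were complementary, they would span the only edge of $G$ between $F_i$ and $F_{i'}$. Then $c_i^T\Sigma c_{i'}=\eta\,(c_i)_{w_i}(c_{i'})_{w_{i'}}\neq0$, a contradiction. So the chosen literals are consistent, and they satisfy every clause. ∎

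### 3.2 Testing Model Equivalence

To go beyond HTC-identifiable graphs, we first solve the linear equations that are available, and then examine the system that remains.

> **Procedure** `reduce`$(G',\Sigma)$. Start with $S=\varnothing$.
>
> 1. For each $v\notin S$, compute the affine space $L_v$ of vectors $r\in e_v+\operatorname{span}\{e_u:u\in\mathrm{pa}(v)\}$ with
> $$e_y^T\Sigma r=0\quad(y\notin\mathrm{htr}(v)),\qquad r_y^T\Sigma r=0\quad(y\in S\setminus\mathrm{sib}(v)).$$
> 2. If some $L_v$ is empty, fail.
> 3. If $L_v$ is a single point for some $v\notin S$, call this point $r_v$, add $v$ to $S$, and go to step 1. Otherwise return $(L_v)_{v\in V}$.

By Lemma 1 and induction, every solution of (1) has $r_v\in L_v$ for all $v$, with scalars extended as needed. In particular, failure implies that $\Sigma$ is not realizable. If $\Sigma$ is realizable, enlarging $S$ only shrinks the spaces, so the output does not depend on the choices in step 3.

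The *reduced system* is (1) restricted to $\prod_vL_v$. Its equations $q_{vw}=r_v^T\Sigma r_w$ are affine in each of their two arguments. We measure its difficulty as follows.

- A node $v$ is *coupled* if some $q_{vw}$ depends on $r_v\in L_v$.
- Two coupled nodes are *linked* if one equation depends on both, or if they lie in the same strongly connected component of the directed part of $G'$. The connected components of this relation are the *blocks*.
- The *width* is the largest value of $\sum_{v\in B}\dim L_v$ over blocks $B$, or zero if there are no blocks.
- The system is *thin* if $G'$ is acyclic and $\dim L_v=1$ for every coupled node.

A graph $G'$ has width $\kappa(G')$, or is thin, if this holds for its reduced system at $\Sigma_{G'}$. By Lemma 3, both can be determined in randomized polynomial time.

Every HTC-identifiable graph has width zero: step 1 includes the equations (2), so induction along $\prec$ gives $S=V$. The width is also zero if the nodes outside $S$ are pairwise siblings. Every acyclic graph with at most one parent per node is thin.

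**Example 2.** Let $G'$ have nodes $0,1,\dots,m$ with $m\ge2$, and edges $0\to i$ and $0\leftrightarrow i$ for $i\geq1$. The reduced system is
$$(\sigma_{00}\lambda_{0i}-\sigma_{0i})(\sigma_{00}\lambda_{0j}-\sigma_{0j})=\sigma_{0i}\sigma_{0j}-\sigma_{00}\sigma_{ij}\qquad(1\le i<j\le m).$$
Negating all the factors on the left gives a second solution, so $G'$ is not identifiable. It has width $m$, but it is thin.

**Lemma 6.** *Solvability of a reduced system can be decided in $n^{O(1)}$ steps if it is thin, and in $(k+2)^{O(k^2)}n^{O(1)}$ steps if its width is at most $k$. Field elements are accessed only by steps of the kinds listed in Lemma 3(b).*

The proof is in Appendix A.3.

> **Algorithm 2.** *Input:* DMGs $G$ and $G'$ and an integer $k\geq0$, such that $G'$ is thin or $\kappa(G')\le k$.
>
> 1. If the Jacobians of $\phi_G$ and $\phi_{G'}$ have different ranks, return `false`.
> 2. Run `reduce`$(G',\Sigma_G)$. Return `false` if it fails, or if the reduced system is not thin and has width greater than $k$.
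> 3. Return whether the reduced system is solvable, using Lemma 6.

**Theorem 7 (Main theorem).** *Let $G$ and $G'$ be DMGs on the same $n$ nodes. Their algebraic equivalence can be decided with error probability at most $\varepsilon$:*

*(a) in time $\operatorname{poly}(n,\log(1/\varepsilon))$, if $G$ is arbitrary and $G'$ is HTC-identifiable or thin;*

*(b) in time $(k+2)^{O(k^2)}\operatorname{poly}(n,\log(1/\varepsilon))$, if $G$ is arbitrary and $\kappa(G')\le k$;*

*(c) with $O(n^{\omega+1})$ operations modulo a random prime of $O(n+\log(1/\varepsilon))$ bits, if both graphs are HTC-identifiable and the sets $Y_v$ and order for $G'$ are given.*

*Proof.* We first show that the exact run of Algorithm 2 is correct. In characteristic zero, the rank of the Jacobian over the rational function field is the dimension of the algebraic model. If the algorithm returns `true`, the dimensions are therefore equal and $G'$ realizes $\Sigma_G$. The graphs are equivalent by Theorem 2(c).

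Conversely, suppose they are equivalent. Then step 1 does not reject. By Theorem 2(b), `reduce` behaves identically at $\Sigma_G$ and at $\Sigma_{G'}$. So it does not fail, and its output is thin or has width at most $k$. By Theorem 2(c) the reduced system is solvable, and the algorithm returns `true`.

The derivative of $\phi_G$ in the direction $(\dot\Lambda,\dot\Omega)$ is
$$W^T\dot\Omega W+\Sigma\dot\Lambda W+(\Sigma\dot\Lambda W)^T,\qquad W=(I-\Lambda)^{-1}.$$
So steps 1 and 2 consist of polynomially many matrix operations of polynomial size. Lemma 6 bounds the cost of step 3, and Lemma 3(b) converts these operation counts into running times. This proves (b), and taking $k=0$ proves (a).

For (c), both parameterizations are generically injective, so each dimension equals $n$ plus the number of edges. Return `true` iff the edge counts agree and Algorithm 1 returns `true`. By Theorem 4 and irreducibility, this is correct in the exact run. A value $P=O(n^32^n/\varepsilon)$ gives the required error probability. ∎

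The two graphs may be exchanged, so only the easier one needs to meet the hypothesis of (a) or (b). By irreducibility, either graph may also first be replaced by a spanning subgraph or a supergraph of the same dimension; compare van Ommen and Mooij (2017, Theorem 2).

### 3.3 Sorting BAPs into Equivalence Classes

In a score-based search, each new graph would have to be tested against the classes already seen. For BAPs, these tests can be replaced by a lookup.

**Theorem 8.** *A list of $N$ BAPs on $n$ nodes can be partitioned into algebraic equivalence classes in time $N\cdot\operatorname{poly}(n,\log N,\log(1/\varepsilon))$, with total error probability at most $\varepsilon$.*

*Proof.* Let $G$ be a BAP with $m$ edges. Put indeterminates $s_{vw}$ in the positions of $\Sigma$ that are diagonal or correspond to adjacent pairs. We complete $\Sigma$ in topological order.

At node $v$, the unknowns are $\lambda_{uv}$ for the parents $u$, and $\sigma_{uv}$ for the earlier nodes $u$ that are not adjacent to $v$. The equations are $r_u^T\Sigma r_v=0$ for the earlier non-siblings $u$. This system is linear, and it is square because $G$ has no bows.

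When $s$ takes the entries of $I$, induction shows that the coefficient matrix is diagonal with entries $\pm1$ and that the solution is zero. So all these systems are nonsingular over $\mathbb Q(s)$. They define a completion $\Sigma^G(s)$ that is realized by $G$.

By Theorem 2(a), the closure of the image of $s\mapsto\Sigma^G(s)$ lies in $\overline{\mathcal M}(G)$. This closure has dimension $n+m$, the number of parameters of $G$, so it equals $\overline{\mathcal M}(G)$. Thus $\Sigma^G(s)$ determines the algebraic model.

Conversely, equivalent BAPs $G$ and $G'$ have the same adjacent pairs (Nowzohour et al., 2017; van Ommen, 2024, Corollary 7). If $\Sigma^G(s)_{uv}=a(s)/b(s)$, then $b(s)\sigma_{uv}-a(s)$ is a constraint of $G$, and hence of $G'$. So $\Sigma^{G'}(s)=\Sigma^G(s)$.

Now use one random prime and one random symmetric matrix $s$ for the whole list. Give each graph the key consisting of its adjacent pairs and its completed matrix, and sort the keys. Apply Lemma 3(b), with error $\varepsilon/N^2$, to the computation and comparison of each pair of keys. A union bound finishes the proof. ∎

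## 4 Other Equivalence Relations on Graphs

### 4.1 Distributional Equivalence

Améndola et al. (2020) compare graphs through the Euclidean closures $\operatorname{cl}\mathcal M(G)$. For HTC-identifiable graphs, Theorem 7 decides this relation too. The underlying observation is essentially Theorem 1 of van Ommen and Mooij (2017).

**Corollary 9.** *Two HTC-identifiable graphs are algebraically equivalent iff $\operatorname{cl}\mathcal M(G)=\operatorname{cl}\mathcal M(G')$.*

*Proof.* Equal Euclidean closures have equal Zariski closures. Conversely, for equivalent graphs the exact run of Algorithm 1 returns `true`. It specializes to a dense set of real parameters of $G$. There it gives a real $R$ that satisfies (1), and $R^T\Sigma R$ is positive definite. Hence $\mathcal M(G)\subseteq\operatorname{cl}\mathcal M(G')$. The other inclusion follows by symmetry. ∎

### 4.2 Nested Markov Models

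Let $\mathcal M_{\mathrm{nest}}(G)$ be the nested Markov model of an acyclic graph $G$ (Richardson et al., 2023). Such models are represented by the *maximal arid graphs* of Shpitser et al. (2018), which form a subclass of the BAPs.

For these graphs, van Ommen (2024, Theorem 10) shows that inclusion of nested Markov models implies inclusion of linear models, and he conjectures the converse. The converse is false.

**Theorem 10.** *There are maximal arid graphs $G$ and $G'$ on four nodes with $\mathcal M(G)\subseteq\mathcal M(G')$ and $\mathcal M_{\mathrm{nest}}(G)\not\subseteq\mathcal M_{\mathrm{nest}}(G')$.*

*Proof.* Let $G$ have the edges $a\to b$, $c\to b$ and $d\to b$. Let $G'$ be the Verma graph, with edges $a\to b\to c\to d$, $a\to c$ and $b\leftrightarrow d$.

Every directed acyclic graph is maximal arid. The graph $G'$ is arid because its only nontrivial bidirected component, $\{b,d\}$, spans no directed edge. It is maximal because its only nonadjacent nodes, $a$ and $d$, lie in different bidirected components.

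Let $X$ have covariance matrix in $\mathcal M(G)$, so that $\sigma_{ac}=\sigma_{ad}=0$. Put $\epsilon_a=X_a$. Let $\epsilon_b$ be the residual of regressing $X_b$ on $X_a$, and $\epsilon_c$ the residual of regressing $X_c$ on $X_a,X_b$. These three variables are uncorrelated. Define
$$\epsilon_d=X_d-\frac{\operatorname{Cov}(X_d,\epsilon_c)}{\operatorname{Var}(\epsilon_c)}\,X_c.$$
Then $\epsilon_d$ is uncorrelated with $\epsilon_c$, since $\operatorname{Cov}(X_c,\epsilon_c)=\operatorname{Var}(\epsilon_c)$. It is uncorrelated with $\epsilon_a$, since $\sigma_{ac}=\sigma_{ad}=0$. So these are valid noise terms for $G'$, and $\mathcal M(G)\subseteq\mathcal M(G')$.

Every positive distribution in $\mathcal M_{\mathrm{nest}}(G')$ satisfies the Verma constraint (Verma and Pearl, 1991): the quantity
$$\sum_{x_b}p(x_b\mid x_a)\,p(x_d\mid x_a,x_b,x_c) \tag{3}$$
does not depend on $x_a$. Let $X_a,X_c,X_d$ be independent fair bits, and let $X_b$ be binary with
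$$p(X_b=1\mid x_a,x_c,x_d)=\begin{cases}1/2&\text{if }x_a=0,\\ 3/4&\text{if }x_a=1,\ x_c=1,\\ 1/4+x_d/2&\text{if }x_a=1,\ x_c=0.\end{cases}$$
This distribution factorizes according to $G$, so it lies in $\mathcal M_{\mathrm{nest}}(G)$.

Evaluate (3) at $x_c=0$ and $x_d=1$. For $x_a=0$, it equals $1/2$. For $x_a=1$, we have $p(X_b=1\mid x_a)=5/8$, and (3) equals
$$\tfrac58\cdot\tfrac34+\tfrac38\cdot\tfrac14=\tfrac9{16}.$$
So the distribution is not in $\mathcal M_{\mathrm{nest}}(G')$. ∎

## 5 Discussion and Future Work

We do not obtain polynomial time for all pairs of DMGs. The open case is that in which neither graph is thin and both have large width. Theorem 5 does not indicate that this case is hard, since its reduction relies on a degeneracy that cannot occur between equivalent graphs.

Our equivalence test has two-sided error, whereas van Ommen's test for BAPs has one-sided error. An unlucky sample can make a generically nonsingular system singular, and we then reject. We have not implemented the algorithms, and the bound in Theorem 7(b) is mainly of theoretical interest.

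A graphical characterization of algebraic equivalence remains open, even for BAPs. So does the weaker form of van Ommen's conjecture, that algebraically *equivalent* maximal arid graphs are nested Markov equivalent. The inclusion in Theorem 10 is strict, so it does not conflict with his experiments on equivalent pairs.

## 6 Conclusion

Algebraic equivalence can be decided efficiently in the presence of bows and cycles, provided that the equations of one of the two graphs can be solved efficiently at its own generic point. Model inclusion also depends on degenerate points, and it is NP-hard already for acyclic half-trek identifiable graphs.

## A Additional Proofs

We repeatedly use the inequalities
$$\mu(FF')\le\mu(F)+\mu(F'),\qquad \mu(F_1+\dots+F_m)\le\max_i\mu(F_i)+\log_2m.$$

### A.1 Proof of Lemma 3

(a) A fixed nonzero coefficient of $F$ has at most $\mu(F)/\log_2P$ prime divisors in $[P,2P]$. The number of primes in this interval is at least a constant times $P/\log P$. So $F$ vanishes identically modulo $p$ with probability $O(\mu(F)/P)$. Otherwise, the Schwartz–Zippel lemma bounds the probability of a zero value by $\deg F/P$.

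(b) Write each value of the exact run as a quotient of integer polynomials, using the usual rules for fractions without cancellation. A step raises the largest value of $\mu$ from $x$ to at most $2x+1$. So all numerators have $\mu=O(2^T)$.

Let $F$ be the product of the numerators of all nonzero values. Then $\mu(F)=O(T2^T)$. By induction, every denominator is a product of such numerators. If $F$ is nonzero in the modular run, all values therefore specialize correctly, and a value specializes to zero only if it was zero. Apply (a). ∎

### A.2 The Error Bound in Theorem 4

The polynomials $\Delta_v$, $f_{vw}$ and $\det\tilde R$, where $\tilde R$ has columns $\tilde r_v$, are homogeneous in $\Sigma$. As long as $\det(I-\Lambda)\ne0$, we may therefore test their vanishing at
$$\operatorname{adj}(I-\Lambda)^T\,\Omega\,\operatorname{adj}(I-\Lambda)$$
instead of at $\Sigma_G$. The entries of this matrix are integer polynomials in $\theta$ with $\mu\le\mu_0=O(n\log n)$.

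After this substitution, let $\mu_i$ be the largest value of $\mu$ among the entries of the $i$th vector $\tilde r_v$. Up to sign, its nonzero entries are maximal minors of $[A\mid b]$. Each earlier vector contributes at most one row to this matrix. Hence
$$\mu_i\le\sum_{1\le j<i}\mu_j+c,\qquad c=n(\mu_0+2\log_2n),$$
and so $\mu_i\le2^{i-1}c$.

Let $F$ be the product of $\det(I-\Lambda)$, those among the $\Delta_v$ and $\det\tilde R$ that are nonzero, and one nonzero $f_{vw}$ if there is any. Then $\mu(F)=O(2^nc)=O(n^32^n)$. Whenever $F$ is nonzero in the modular run, that run returns the exact answer. Apply Lemma 3(a). ∎

### A.3 Proof of Lemma 6

Choose affine coordinates on each $L_v$, and let $K$ be the field of coefficients. Constant equations are checked directly. By the Nullstellensatz, it suffices to decide solvability over the algebraic closure $\overline K$.

**Thin systems.** Here $\det R=1$, and each coupled node has one coordinate $t_v$. Each nonconstant equation has the form
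$$\alpha t_vt_w+\beta t_v+\gamma t_w+\delta=0.$$
There are two cases.

- If $\alpha\delta=\beta\gamma$, the left side factors over $K$ into an affine function of $t_v$ and one of $t_w$. The equation is a clause "$t_v=a$ or $t_w=b$", where a constant factor contributes no literal. This includes equations in one variable.
- Otherwise, the equation says that $t_w$ is the image of $t_v$ under an invertible Möbius transformation over $K$.

Take a spanning forest of the graph formed by the equations of the second kind. In each component $C$, including isolated nodes, it expresses every $t_v$ as $m_v(s_C)$. Here $s_C$ is the coordinate of the root and $m_v$ is a Möbius transformation. Let $E_C\subset K$ be the finite set of values at which some $m_v$ is infinite.

After clearing denominators, each remaining equation of the second kind is a polynomial of degree at most two in $s_C$. Let $\pi_C$ be their greatest common divisor, with $\pi_C=0$ if there are none or all are zero. The permitted values of $s_C$ form the set
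$$D_C=\{s\in\overline K\setminus E_C:\pi_C(s)=0\}.$$

A literal $t_v=a$ becomes $s_C=m_v^{-1}(a)$, and is false if this value is infinite or outside $D_C$. Let $N_C\subset K$ consist of $E_C$ and the finite values named in these literals. There are three possibilities.

1. If $\pi_C$ is a nonzero constant, the system has no solution.
2. If $\pi_C=0$, or $\pi_C$ is nonconstant with no root in $N_C$, then $D_C$ contains a value outside $N_C$.
3. Otherwise, $\pi_C$ has a known root in $K$, and any second root is found by division. Then $D_C$ is an explicit set of at most two elements. Add the clause that $s_C$ equals one of them.

Introduce a Boolean variable for each distinct remaining literal $s_C=a$. Add the clauses stating that two different values of the same $s_C$ are not both chosen. This gives a 2-SAT instance of polynomial size.

A solution of the equations clearly satisfies it. Conversely, given a satisfying assignment, let $s_C$ be the chosen value if there is one. If there is none, we are in case 2, and we take any value in $D_C\setminus N_C$. This solves the equations. Since 2-SAT is decidable in polynomial time, the claim follows.

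**Systems of width at most $k$.** Replace the coordinates of the uncoupled nodes by fresh indeterminates, and adjoin these to $K$. This preserves solvability: the equations do not involve those coordinates, and a determinant that is nonzero for some values of them is nonzero for indeterminate values.

The determinant of $R$ is the product of its principal minors on the strongly connected components of $G'$. Each factor is now either constant, and is checked directly, or depends on a single block. Every nonconstant equation also depends on a single block. So the blocks can be treated separately.

A block has $j$ variables, with $1\le j\le k$, and at most $n^2$ equations $q_i$ of degree at most two. Let $h$ be the product of its determinant factors. At most $j$ columns vary, so $\deg h\le j$, and multilinearity expands $h$ with $2^jn^{O(1)}$ operations. With a new variable $z$, the block is solvable iff the $q_i$ and $1-zh$ have a common zero.

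We use the effective Nullstellensatz of Kollár (1988): if polynomials $g_i$ of degree at most $d$ in $m\geq2$ variables, with $d\ge3$, have no common zero over $\overline K$, then $1=\sum_ia_ig_i$ for polynomials $a_i$ over $K$ with $\deg(a_ig_i)\le d^m$.

Take $d=k+3$ and $m=j+1$. The existence of the $a_i$ is then a linear system over $K$ of size $(k+2)^{O(k^2)}n^{O(1)}$, which Gaussian elimination decides within the stated bound. ∎
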